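# Root-$T$ estimates of Kaniadakis entropy from one diffusion path in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies entropy estimation from the frames of a single trajectory. We consider a stationary, uniformly elliptic diffusion on the $p$-dimensional torus whose unknown coefficients are Hölder continuous of some order $\beta\in(0,1)$. It is observed for a time $T$, with a step $\Delta$ that is polynomially small in $T$. The method makes the path regenerate approximately, by means of signed weights, at every small scale.

For every fixed $p$, we estimate the Kaniadakis entropy of the invariant density, Shannon entropy included, with error $O_P(T^{-1/2}+\Delta^\beta\ln^2T)$. The constants depend on $p$, but the exponents do not. If $\sqrt T\Delta^\beta\ln^2T\to0$, the estimator is asymptotically normal and efficient. With $n$ suitably spaced frames the error is $O_P(n^{-\beta/(2\beta+1)}\ln^2n)$, which for large $p$ is below the minimax error for $n$ independent points. The bound holds on a larger class of locally Gaussian Markov chains, and on that class it is minimax up to the logarithm.

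**Keywords:** *Kaniadakis entropy, estimator, diffusion, regeneration, efficiency, curse of dimensionality.*

## 1 INTRODUCTION

Nearest neighbor distances are a standard tool for estimating entropy without a parametric model. The method is due to Kozachenko and Leonenko [14]. In [18], Singh et al. extended it to the $k^{th}$ neighbor in order to evaluate the entropy of the torsional angles of a molecule, and Leonenko, Pronzato and Savani [15] treated the Rényi and Tsallis entropies. In 2022, with the same application in view, Dănilă-Cernat [6] considered the entropy of Kaniadakis [13]. A central limit theorem for a nearest neighbor estimator of this entropy is given by Cadirci and Zografos [4].

For independent observations, the limits of any such method are known. Birgé and Massart [3] showed that the rate $n^{-1/2}$ requires smoothness at least $p/4$ in dimension $p$. Berrett, Samworth and Yuan [2] obtained efficient nearest neighbor estimators under smoothness that grows with $p$, and Han et al. [11] found minimax rates for densities that may vanish. At a fixed smoothness, the exponent of the rate tends to zero as $p$ grows.

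A molecular simulation, however, produces a trajectory. Young and Dunson [21] and Gao, Hou and Lin [9] studied nearest neighbor methods for weakly dependent sequences. For continuously observed diffusions in dimension $p\ge3$, Dalalyan and Reiss [5] and Strauch [19] estimated an invariant density of smoothness $s$ at the rate $T^{-s/(2s+p-2)}$, which gains two dimensions. The work closest to ours is that of Giordano and Ray [10]. They obtain efficient inference for nonlinear functionals of the invariant measure of a reversible periodic diffusion, again under smoothness that grows with $p$.

We prove that, for a finely sampled diffusion, no relation between smoothness and dimension is needed.

For $|\alpha|<1$ let

$$\ln_\alpha^Ky=\frac{y^\alpha-y^{-\alpha}}{2\alpha},\qquad \phi(y)=-y\ln_\alpha^Ky,\qquad HK_\alpha(f)=\int\phi(f(x))\,dx,$$

with $\ln_0^K=\ln$. Note that $\phi''<0$. On the torus $\mathbb T^p=\mathbb R^p/\mathbb Z^p$ consider the stationary diffusion

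$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t, \tag{1}$$

where $a,b\in C^\beta$ are unknown, $0<\beta<1$, and $a$ is uniformly positive definite. Reversibility is not assumed. The invariant law is $\mu$ and its density is $f$. We observe the frames $X_0,X_\Delta,\dots,X_{(n-1)\Delta}$, put $T=n\Delta$, and suppose that for a fixed $\kappa\ge1$

$$T^{-\kappa}\le\Delta\le T^{-1/\kappa}. \tag{2}$$

Let $\gamma_t^a$ be the density of $N(0,2ta)$. A difference of points of the torus always means its shortest representative. We denote by $\mathcal M_\Delta(\beta,M)$ the class of stationary Markov chains with time step $\Delta$ whose transition densities satisfy

$$\big|q_t(y,z)-\gamma_t^{a(y)}(z-y)\big|\le M\,t^{(\beta-p)/2}e^{-|z-y|^2/(Mt)},\qquad t\in\Delta\mathbb N,\ 0<t\le1, \tag{3}$$

for some matrix function with $M^{-1}I\le a\le MI$ and $|a(y)-a(z)|\le M|y-z|^\beta$. For the diffusion (1), inequality (3) is the classical parametrix estimate [8, Chapter 1]. It holds for all $0<t\le1$, with $M$ depending only on $p$, $\beta$, the ellipticity constant and the Hölder norms of $a$ and $b$.

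Under (2), and for known $\beta$ and $M$, our results are the following.

- Uniformly on $\mathcal M_\Delta(\beta,M)$, the entropy can be estimated with error $O_P(T^{-1/2}+\Delta^\beta\ln^2T)$ (Theorem 5.3). For large $M$ this is minimax up to the logarithm (Theorem 6.2).
- For the diffusion (1), if $\sqrt T\Delta^\beta\ln^2T\to0$, the estimator is asymptotically normal and efficient (Theorem 6.1).
- If $p>4(1+\beta)^2/\beta$, then $n$ suitably spaced frames give a better worst-case rate than $n$ independent points, already for Langevin diffusions with $a=I$ (Proposition 6.3).

Physics suggests why this is possible. To second order, a small ripple in a potential lowers both the entropy and the effective diffusivity in proportion to its variance (see [7], and [17] for empirical relations between entropy and transport). The diffusivity can be measured without ever returning to the same place. The difficulty is to go beyond second order, because a small region is typically visited at most once.

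Our construction makes one visit act as several independent visits. It borrows the idea of splitting from Nummelin [16] and Athreya and Ney [1], although here the transition kernel is unknown. The operator language is close to that of Jaeger [12]. Correcting a preliminary value by estimating the terms of a Taylor expansion is classical, see [3].

Section 2 constructs the regeneration operators. Section 3 derives local statistics from them and computes their conditional mean. The estimator is defined in Section 4 and expanded in Section 5. Section 6 gives its asymptotic variance and the lower bounds, and conclusions close the paper.

## 2 Construction of the regeneration operators

In Sections 2–5 the chain belongs to $\mathcal M_\Delta(\beta,M)$, condition (2) holds and $T$ is large. Constants $c,C>0$ depend only on $p,\beta,M,\kappa,\alpha$. Put $L=\ln T$. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le CL^Cv$. Let

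$$\varepsilon=\frac1{20p\kappa},\qquad r_j=2^{-j}T^{-\varepsilon},\qquad\delta=r_0^\beta,\qquad m=\Big\lceil\frac{2+p\kappa}{\beta\varepsilon}\Big\rceil,$$

and let $J$ be the largest integer with $r_J\ge L\sqrt\Delta$. Thus $m$ is a constant, $1\le J\le CL$, and $\delta^m\le T^{-2}\Delta^p$.

We denote the transition operators by $Q_t$. For matrices $a,a'$ between $(2M)^{-1}I$ and $2MI$, differentiation gives

$$|\gamma_t^a(z)-\gamma_t^{a'}(z)|\le C|a-a'|\,t^{-p/2}e^{-c|z|^2/t}. \tag{4}$$

**Proposition 2.1**

*(a) We have $c\le f\le C$ and, for $t\in\Delta\mathbb N$,*

$$\sup_y\|q_t(y,\cdot)-f\|_1\le Ce^{-ct},\qquad\|Q_tu-\mu(u)\|_{L^1(\mu)}\le Ce^{-ct}\|u\|_{L^1(\mu)}.$$

*(b) We have $|f(y)-f(z)|\le C(|y-z|+\sqrt\Delta)^\beta$.*

**Proof**

(a) Choose $t_0\in\Delta\mathbb N$ comparable to a small constant. By (3), $q_{t_0}\le C$ everywhere, and $q_{t_0}(y,z)\ge c$ when $|y-z|\le\sqrt{t_0}$. Composing a bounded number of such steps gives $c\le q_{t_1}\le C$ for some $t_1\le C$. Hence $c\le f\le C$. Moreover $Q_{t_1}u=c'\mu(u)+(1-c')Q'u$, where $c'>0$ and $Q'$ is a Markov operator preserving $\mu$. Iteration gives both bounds.

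(b) Since $f(z)=\int f(y)q_t(y,z)\,dy$, it follows from (3) and (4) that

$$|f-f*\gamma_t^{a(z_0)}|\le Ct^{\beta/2}\quad\text{on the ball }B(z_0,\sqrt t).$$

Let $w(h)=\sup_{|y-z|\le h}|f(y)-f(z)|$. This function is bounded and subadditive. Since $\nabla\gamma_t^{a(z_0)}$ has integral zero, $|\nabla(f*\gamma_t^{a(z_0)})|\le Cw(\sqrt t)/\sqrt t$.

For $K\ge1$ and $\sqrt\Delta\le h\le1/(2K)$, choose $t\in\Delta\mathbb N\cap[K^2h^2,2K^2h^2]$. Then

$$w(h)\le CK^{-1}w(Kh)+C(Kh)^\beta .$$

Fix $K$ with $CK^{\beta-1}\le1/2$. The finite number $\sup_{h\ge\sqrt\Delta}w(h)/h^\beta$ is then at most half of itself plus a constant. ∎

Until the end of Section 3 we fix a center $x\in\mathbb T^p$ and a known matrix $\bar a$ such that

$$(2M)^{-1}I\le\bar a\le2MI,\qquad|\bar a-a(x)|\le C\delta. \tag{5}$$

We write $\gamma_t=\gamma_t^{\bar a}$ and $B_j=B(x,r_j)$, with volume $|B_j|$.

An *operator* is a bounded signed kernel acting on bounded Borel functions, with the norm induced by the supremum norm. A function is identified with the operator of multiplication by it, and $\mathbf 1$ is the constant function. An operator $A$ has *range* $\ell$ if $Au(y)$ depends only on the restriction of $u$ to $B(y,\ell)$.

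An object is *known* if it depends only on $x$, $\bar a$, $T$, $\Delta$, the fixed constants and its displayed indices. We call $A$ *observable* if

$$Au(y)=\mathbb E_y\sum_{0\le i\Delta\le Cr_0^2}F_i(X_0,X_\Delta,\dots,X_{i\Delta})\,u(X_{i\Delta}),\qquad\sum_i|F_i|\lesssim1,$$

with known weights $F_i$. In this case $A\mathbf 1(y)$ is the mean of the statistic $\sum_iF_i$ for the chain started at $y$. We call $A$ *nearly observable* if it is within $\tilde O(\delta^m)$ in norm of an observable operator.

By the Markov property, both classes are closed under a bounded number of sums and products. They are also closed under integration against a known measure of mass $\lesssim1$. All families below are jointly measurable in their parameters, and all bounds are uniform in them.

For $0\le j\le J$ choose $s_j\in\Delta\mathbb N\cap[r_j^2,2r_j^2]$ and define

$$\Pi_ju(y)=1_{B_j}(y)\,\mathbb E_y\frac{1_{B_j}(X_{s_j})\,u(X_{s_j})}{|B_j|\,\gamma_{s_j}(X_{s_j}-y)},\qquad S_j^0u=\frac{1_{B_j}}{|B_j|}\int_{B_j}u .$$

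The denominator in $\Pi_j$ is at least $c$, so $\Pi_j$ is observable. By (3)–(5), $\|\Pi_j-S_j^0\|\le C\delta$. The projection $S_j^0$ has rank one, which means that it forgets the starting point. The next proposition improves the accuracy of this forgetting from $\delta$ to $\delta^m$.

**Proposition 2.2**

*Let $\tilde S_j=I-(I-\Pi_j^m)^m$. There is a projection $S_j=1_{B_j}S_j1_{B_j}$ of rank one such that*

$$\|S_j-\tilde S_j\|\le C\delta^m,\qquad\|S_j-S_j^0\|\le C\delta .$$

*In particular, $S_j$ is nearly observable.*

**Proof**

We omit the index $j$. The resolvent of $S^0$ is $S^0/(z-1)+(I-S^0)/z$. By a Neumann series, for a large constant $K$ the spectrum of $\Pi$ lies inside the two discs of radius $K\delta$ about $0$ and $1$. On their boundaries, $\|(z-\Pi)^{-1}\|\le C/\delta$. Let $S$ be the Riesz projection of the disc about $1$.

The polynomial $\rho(z)=1-(1-z^m)^m$ is $O(\delta^m)$ on the first circle and $1+O(\delta^m)$ on the second. Cauchy's formula gives $\|\rho(\Pi)-S\|\le C\delta^m$. Since $\rho(S^0)=S^0$, we also get $\|S-S^0\|\le C\delta$.

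Projections at distance less than one have the same rank, so $S$ has rank one. Finally, $\Pi S=S\Pi=\lambda S$ with $\lambda\ne0$, and therefore $S=1_BS1_B$. ∎

Since $S_j$ and $S_j^0$ have rank one, every operator $A$ determines two numbers by

$$S_jAS_j=\langle A\rangle_jS_j,\qquad S_j^0AS_j^0=\langle A\rangle_j^0S_j^0 .$$

Subtracting these identities, written for $A$ and $A'$ respectively, gives

$$|\langle A\rangle_j-\langle A'\rangle_j^0|\le C(\delta\|A\|+\|A-A'\|). \tag{6}$$

We now rebuild an ordinary step of the chain so that it passes through $S_j$. Let $\ell_j=r_j/(10m^2)$ and choose $t_j\in\Delta\mathbb N\cap[r_j^2/L^2,2r_j^2/L^2]$. Let $\varphi_j$ be the restriction of $\gamma_{t_j/2}$ to $B(0,\ell_j/2)$, normalized to have integral one, and put $\varphi_{j,v}=\varphi_j(\cdot-v)$. For $\omega=(v,w)$ define

$$Z_j(\omega)=|B_j|\,\varphi_{j,v}\,S_j\,\varphi_{j,w},\qquad G_j=\int Z_j(w,w)\,dw .$$

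The operator $Z_j(\omega)$ vanishes unless $\omega\in\Omega_j=B(x,2r_j)^2$. Define also

$$P_j(y,dz)=1_{B_j}(y)1_{B_j}(z)1_{\{|z-y|\le\ell_j\}}\,q_{t_j}(y,z)\,dz,\qquad N_j=P_j-G_j,\qquad V_j=\sum_{i=0}^{m-1}N_j^i .$$

Since $|B_j|\varphi_j\lesssim1$, the operators $|B_j|Z_j(\omega)$, $G_j$, $N_j$ and $V_j$ are nearly observable. We write $Z_j^0$ and $G_j^0$ for the known operators obtained by replacing $S_j$ with $S_j^0$.

**Proposition 2.3**

*We have $\|V_j-I\|\lesssim\delta$. The operators $V_jG_j$ and $G_jV_j$ have range $r_j/(10m)$ and norm at most $1+\tilde O(\delta)$. Moreover:*

*(a) $|V_jG_j\mathbf 1-1|\lesssim\delta^m$ on $B(x,r_j/2)$;*

*(b) $|\mu(G_jV_ju)-\mu(u)|\lesssim\delta^m\|u\|_\infty$ if $u$ vanishes outside $B(x,r_j/2)$.*

**Proof**

We omit the index $j$. The kernel of $G^0$ is $1_B(y)1_B(z)(\varphi*\varphi)(z-y)$, so $\|G^0\|\le1$. Proposition 2.2 gives $\|G-G^0\|\lesssim\delta$.

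Since $\ell^2/t\ge cL^2$, the truncations at $\ell$ and $\ell/2$ remove mass at most $Ce^{-cL^2}$. Hence (3)–(5) give $\|P-G^0\|\le C\delta$, and so $\|N\|\lesssim\delta$. The operators $P$, $G$ and $N$ have range $\ell$. This proves the first assertions.

From $G=(P-I)+(I-N)$ we obtain

$$VG=V(P-I)+I-N^m,\qquad GV=(P-I)V+I-N^m .$$

On $B(x,3r/4)$ we have $|P\mathbf 1-1|\le Ce^{-cL^2}$. As $V$ has range less than $r/10$, the first identity gives (a).

In (b), the function $Vu$ vanishes outside $B(x,3r/4)$. Therefore $\|PVu-Q_tVu\|_\infty\le Ce^{-cL^2}\|u\|_\infty$. Since $\mu Q_t=\mu$, the second identity gives (b). ∎

## 3 The conditional mean of the local statistic $TK$

We call $\langle A\rangle_j$ a *loop of level $j$* if $A$ is nearly observable. Every known number of size $\lesssim1$ is a loop, and the difference of two loops of the same level is a loop. We first show that a product of loops can be estimated from one short piece of the path.

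**Proposition 3.1**

*Let $\xi_1,\dots,\xi_k$, $k\le m$, be loops of arbitrary levels. There is a known function $U$ of the frames in $[0,Cr_0^2]$ such that*

$$|U|\lesssim1,\qquad\mathbb E_xU=\xi_1\cdots\xi_k+\tilde O(\delta^m).$$

**Proof**

Write $\xi_i=\langle A_i\rangle_{j_i}$, ordered so that $j_1\ge\dots\ge j_k$, and put $O_i=V_{j_i}G_{j_i}$. With $j=j_i$,

$$\xi_iO_i=V_j\int|B_j|\,\varphi_{j,w}\,S_jA_iS_j\,\varphi_{j,w}\,dw,$$

which is nearly observable. Hence $\xi_1\cdots\xi_k\,O_1\cdots O_k$ is nearly observable. It remains to show that $O_1\cdots O_k\mathbf 1(x)=1+\tilde O(\delta^m)$.

Because of the ordering, $O_1\cdots O_{i-1}$ has range at most $r_{j_i}/10$. Proposition 2.3(a) then gives

$$O_1\cdots O_i\mathbf 1(x)=O_1\cdots O_{i-1}\mathbf 1(x)+\tilde O(\delta^m),$$

and induction completes the proof. ∎

Next we express the density at the finest scale through loops and one function at the coarsest scale. Let $\chi$ be the uniform density on $B(0,r_J/10)$ and put

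$$\bar f=f*\chi,\qquad\nu(\omega)=\mu\big(Z_0(\omega)\mathbf 1\big),\quad\omega\in\Omega_0 .$$

Comparison with $Z_0^0$ shows that $|\nu|\le\sup f+\tilde O(\delta)\le C_0$, for a known constant $C_0$. We write $\theta[h]=\int\theta h$.

**Proposition 3.2**

*There are $\theta\in L^1(\Omega_0)$ and a known $\theta^0\ge0$, with $\|\theta^0\|_1\le1$ and $\|\theta-\theta^0\|_1\lesssim\delta$, which have the following properties.*

*(a) $\theta[\nu]=\bar f(x)+\tilde O(T^{-2})$.*

*(b) For $1\le k<m$ there is a random function $\Theta_k$ on $\Omega_0^k$, computed in a known way from the frames in $[0,Cr_0^2]$, such that*

$$\|\Theta_k\|_1\lesssim1,\qquad\|\mathbb E_x\Theta_k-(\theta-\theta^0)^{\otimes k}\|_1\lesssim\delta^m .$$

*(c) $\int\theta^0(\omega)Z_0^0(\omega)\mathbf 1\,d\omega=\lambda_{\bar a}(\cdot-x)$, where $\lambda_{\bar a}=\chi*\varphi_0*\varphi_0*\dots*\varphi_J*\varphi_J$.*

**Proof**

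Let $Y_{J+1}$ be multiplication by $\chi_x=\chi(\cdot-x)$, and define

$$Y_j=G_jV_j\,Y_{j+1}\,V_jG_j,\qquad j=J,\dots,0 .$$

By Proposition 2.3 and induction, the kernel of $Y_j$ is carried by $B(x,r_j/5)^2$. Since $J\le CL$, we also have $\|Y_j\|\le Cr_J^{-p}$. Parts (b) and (a) of Proposition 2.3, applied in this order, give

$$\mu(Y_j\mathbf 1)=\mu(Y_{j+1}\mathbf 1)+\tilde O(\delta^mr_J^{-p}).$$

Summing over $j$, we obtain

$$\mu(Y_0\mathbf 1)=\bar f(x)+\tilde O(T^{-2}). \tag{7}$$

For any operator $A$, the definition of $\langle\cdot\rangle_j$ gives

$$G_jAG_j=\int_{\Omega_j}|B_j|\,\langle\varphi_{j,v}A\varphi_{j,w}\rangle_j\,Z_j(\omega)\,d\omega .$$

Hence $Y_j=\int\theta_j(\omega)Z_j(\omega)\,d\omega$, where

$$\theta_J(\omega)=|B_J|\,\langle\varphi_{J,v}V_J\chi_xV_J\varphi_{J,w}\rangle_J,\qquad\theta_j(\omega)=\int_{\Omega_{j+1}}\theta_{j+1}(\omega')K_j(\omega',\omega)\,d\omega',$$

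$$K_j(\omega',\omega)=|B_j|\,\langle\varphi_{j,v}V_jZ_{j+1}(\omega')V_j\varphi_{j,w}\rangle_j .$$

We take $\theta=\theta_0=\theta_JK_{J-1}\cdots K_0$. Then (7) is assertion (a).

Repeat the same algebra with $S_j^0$ in place of $S_j$ and $I$ in place of $V_j$. It gives the known function $\theta^0=\theta_J^0K_{J-1}^0\cdots K_0^0$, where

$$\theta_J^0(\omega)=\int\varphi_{J,v}\,\chi_x\,\varphi_{J,w},\qquad K_j^0(\omega',\omega)=\int_{B_{j+1}}\varphi_{j,v}\varphi_{j+1,v'}\int_{B_{j+1}}\varphi_{j,w}\varphi_{j+1,w'} .$$

These functions are nonnegative, and their integrals in $\omega$ are at most one. The left side of (c) equals $G_0^0\cdots G_J^0\,\chi_x\,G_J^0\cdots G_0^0\mathbf 1$. By the range bounds, the indicators $1_{B_j}$ in this expression have no effect. Each $G_j^0$ therefore acts as convolution with $\varphi_j*\varphi_j$, which proves (c).

For (b), observe that

$$|B_j|^2K_j(\omega',\omega)=\big\langle(|B_j|\varphi_{j,v})\,V_j\,(|B_j|Z_{j+1}(\omega'))\,V_j\,(|B_j|\varphi_{j,w})\big\rangle_j$$

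is a loop. By (6) we can write

$$K_j(\omega',\omega)=K_j^0(\omega',\omega)+|B_j|^{-2}1_{\Omega_j}(\omega)\,\xi_j(\omega',\omega), \tag{8}$$

where $\xi_j(\omega',\omega)$ is a loop of level $j$ and $|\xi_j|\lesssim\delta$. The same decomposition holds for $\theta_J$. As maps between $L^1$ spaces, the first term of (8) has norm at most one and the second has norm at most $\delta_1=CL^C\delta$. Consequently

$$\|\theta-\theta^0\|_1\le(1+\delta_1)^{J+1}-1\lesssim\delta .$$

Expand $(\theta-\theta^0)^{\otimes k}$ by means of (8). The terms containing at least $m$ loops have total $L^1$ norm at most

$$\sum_{i\ge m}\binom{k(J+1)}{i}\delta_1^i\lesssim\delta^m .$$

The number of remaining terms is $\lesssim1$. Each is the integral, over the intermediate variables, of a product of fewer than $m$ loops against a known nonnegative weight. The integral of this weight over all the variables is at most $C$.

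In each remaining term, replace the product of loops by its statistic from Proposition 3.1. The sum of the resulting terms is the required $\Theta_k$. ∎

Let $g$ be a known smooth function with compact support in $\mathbb R$ that agrees with $-\ln_\alpha^K$ on a neighborhood of the interval $[c,C]$ of Proposition 2.1(a). Then $HK_\alpha(f)=\int fg(f)$. For a function $h$ on $\Omega_0$ define

$$TK(h)=g(\theta^0[h])+\sum_{k=1}^{m-1}\frac{g^{(k)}(\theta^0[h])}{k!}\,\Theta_k[h^{\otimes k}] .$$

**Theorem 3.3**

*Suppose that (5) holds, and let $h$ be nonrandom with $|h|\le C_0+1$. Then $|TK(h)|\lesssim1$ and*

$$\mathbb E\big[TK(h)\,\big|\,X_0=x\big]=g(\theta[h])+\tilde O(T^{-2}).$$

**Proof**

The bound on $TK(h)$ follows from $\|\Theta_k\|_1\lesssim1$. By Proposition 3.2(b), the mean of $\Theta_k[h^{\otimes k}]$ is $(\theta[h]-\theta^0[h])^k+\tilde O(\delta^m)$. Since $|\theta[h]-\theta^0[h]|\lesssim\delta$, Taylor's formula gives the result. ∎

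In particular, $TK(\nu)$ is almost unbiased for $-\ln_\alpha^K\bar f(x)$. Apart from the matrix $\bar a$, only the coarse function $\nu$ remains to be estimated.

## 4 The estimator $\widehat{HK}_\alpha(f)$

**Proposition 4.1**

*Let $U$ be a bounded function of the path on $[0,\tau]$, where $\tau\in\Delta\mathbb N$ and $0<\tau\le1$, and put $u(y)=\mathbb E_yU$. The average $\bar U$ of $n'$ consecutive shifts of $U$ satisfies*

$$\operatorname{Var}\bar U\le\frac C{n'\Delta}\Big(\tau\|U\|_\infty^2+\|U\|_\infty\|u\|_{L^1(\mu)}\Big).$$

**Proof**

At each of the $\tau/\Delta$ lags below $\tau$, the covariance is at most $\|U\|_\infty^2$. At a lag $t\ge\tau$ it equals $\mathbb E[U\cdot(Q_{t-\tau}u-\mu(u))(X_\tau)]$. By Proposition 2.1(a), this is at most $Ce^{-ct}\|U\|_\infty\|u\|_{L^1(\mu)}$. Summation over the lags gives the bound. ∎

Divide the frames into three blocks. The block $I_0$ covers the first $\sqrt T$ units of time. The blocks $I_1$ and $I_2$ have equal size and cover the rest, except that each of the three blocks is followed by a gap of duration between $L^2$ and $2L^2$. Our statistics reach less than one unit of time into these gaps.

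By Proposition 2.1(a), the three extended blocks are within $Ce^{-cL^2}$ in total variation of independent stationary blocks. We treat them as independent through Proposition 5.2, which does not affect statements in probability.

*Step 1.* Partition the torus into equal cubes of side between $r_0/2$ and $r_0$. Put $D_i=X_{(i+1)\Delta}-X_{i\Delta}$. On each cube, let $\hat a$ be the average of

$$(2\Delta)^{-1}D_iD_i^{\top}1_{\{|D_i|\le L\sqrt\Delta\}}$$

over those $i\in I_0$ for which $X_{i\Delta}$ lies in the cube. If this average is undefined, or is not between $(2M)^{-1}I$ and $2MI$, put $\hat a=I$ there. From now on, the construction with center $x$ uses $\bar a=\hat a(x)$, and its objects carry the index $x$.

*Step 2.* Let $U_{x,\omega}$ be the statistic given by the weights of the operator $|B_0|\varphi_{0,v}\tilde S_0\varphi_{0,w}$. Since $\tilde S_0$ is a polynomial in $\Pi_0$ without constant term,

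$$|U_{x,\omega}|\lesssim r_0^{-p}1_{\{|X_0-x|\le r_0\}},\qquad\mathbb EU_{x,\omega}=\nu_x(\omega)+\tilde O(\delta^m), \tag{9}$$

the second relation holding under (5). For $l=1,2$, let $\hat\nu_x^{(l)}(\omega)$ be the average of the shifts of $U_{x,\omega}$ over $I_l$. Let $\bar\nu_x^{(l)}(\omega)$ be its truncation to $[-C_0-1,C_0+1]$.

*Step 3.* Let $TK_i$ be the statistic $TK$ with center $X_{i\Delta}$, computed from the frames starting at time $i\Delta$. Put

$$\hat H_{12}=\frac1{|I_1|}\sum_{i\in I_1}TK_i\big(\bar\nu^{(2)}_{X_{i\Delta}}\big),$$

define $\hat H_{21}$ by exchanging the two blocks, and set

$$\widehat{HK}_\alpha(f)=\tfrac12\big(\hat H_{12}+\hat H_{21}\big).$$

**Proposition 4.2**

*With probability $1-\tilde O(T^{-1/4})$, the matrix $\hat a(x)$ satisfies (5) for all $x$.*

**Proof**

By (3), the conditional mean of the matrix in Step 1, given $X_{i\Delta}=y$, is $a(y)+O(\Delta^{\beta/2})$. On each cube, $\hat a$ is a ratio of two averages over $I_0$. The denominator has mean at least $cr_0^p$, and the ratio of the two means is $a(x)+O(\delta)$ for every $x$ in the cube.

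Both averages have variance $\lesssim T^{-1/2}$, by Proposition 4.1. By Chebyshev's inequality, on all the cubes they are within $\delta r_0^p$ of their means, except with probability $\lesssim r_0^{-3p}\delta^{-2}T^{-1/2}\le T^{-1/4}$. ∎

## 5 The conditional variance and the expansion of the estimator

In the next two propositions we condition on the first block and assume that (5) holds for all $x$. We write $\hat\nu,\bar\nu$ for $\hat\nu^{(2)},\bar\nu^{(2)}$, and $\mu_l$ for the empirical measure of the frames in $I_l$. Proposition 4.1 and (9) give

$$\mathbb E|\hat\nu_x(\omega)-\nu_x(\omega)|^2\lesssim r_0^{-2p}/T\le T^{-9/10}. \tag{10}$$

Since $|\nu_x|\le C_0$, the truncation satisfies

$$|\bar\nu_x-\nu_x|\le|\hat\nu_x-\nu_x|,\qquad|\bar\nu_x-\hat\nu_x|\le|\hat\nu_x-\nu_x|^2 . \tag{11}$$

Put $H_2=\int f(x)\,g(\theta_x[\bar\nu_x])\,dx$.

**Proposition 5.1**

$$\mathbb E\big|\hat H_{12}-H_2-(\mu_1-\mu)(g(f))\big|^2\lesssim\delta/T .$$

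**Proof**

Condition also on the extended block $I_2$, and let $U=TK_0(\bar\nu_{X_0})-g(f(X_0))$. By Theorem 3.3, $|U|\lesssim1$ and

$$u(x)=\mathbb E_xU=g(\theta_x[\bar\nu_x])-g(f(x))+\tilde O(T^{-2}).$$

The expression in the proposition is therefore the centered average of the shifts of $U$ over $I_1$, up to $\tilde O(T^{-2})$. By Proposition 4.1, its conditional variance is $\lesssim(r_0^2+\|u\|_{L^1(\mu)})/T$.

Propositions 2.1(b) and 3.2(a), together with (10) and (11), give

$$\mathbb E\|u\|_{L^1(\mu)}\lesssim r_J^\beta+T^{-9/20}\lesssim\delta .$$

Since $r_0^2\le\delta$, the result follows. ∎

**Proposition 5.2**

$$\mathbb E\Big|H_2-\int fg(\bar f)-(\mu_2-\mu)(fg'(f))\Big|\lesssim\sqrt{\delta/T}.$$

**Proof**

We use Taylor's formula, Proposition 3.2(a), the bound $\|\theta_x\|_1\le2$, and (10)–(11). They give

$$H_2=\int fg(\bar f)+\int f(x)g'(\bar f(x))\,\theta_x[\hat\nu_x-\nu_x]\,dx+R,\qquad\mathbb E|R|\lesssim T^{-9/10}.$$

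Up to $\tilde O(T^{-2})$, the middle term is the centered average over $I_2$ of the shifts of

$$U'=\int f(x)g'(\bar f(x))\int\theta_x(\omega)\,U_{x,\omega}\,d\omega\,dx .$$

By (9), only centers within $r_0$ of $X_0$ contribute, and so $|U'|\lesssim1$.

In $\mathbb E_yU'$ we may replace $\theta_x$ by $\theta_x^0$ and $\tilde S_0$ by $S_0^0$, at a cost $\tilde O(\delta)$. Proposition 3.2(c) then gives

$$\mathbb E_yU'=\int f(x)g'(\bar f(x))\,\lambda_{\hat a(x)}(y-x)\,dx+\tilde O(\delta).$$

Each $\lambda_{\bar a}$ is a probability density carried by $B(0,r_0)$. For $|x-y|\le r_0$ we have $|\hat a(x)-a(y)|\le C\delta$. By (4), passing from one of these matrices to the other changes each $\varphi_j$ by at most $C\delta$ in $L^1$.

Change the factors of $\lambda$ one at a time. Since $\varphi_0$ occurs twice, each difference contains a factor $\varphi_0$ that is not being changed, and its supremum is $\lesssim r_0^{-p}$. Hence $\|\lambda_{\hat a(x)}-\lambda_{a(y)}\|_\infty\lesssim\delta r_0^{-p}$. Together with Proposition 2.1(b), this yields

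$$\mathbb E_yU'=f(y)g'(f(y))+\tilde O(\delta).$$

Now apply Proposition 4.1 to $U'-f(X_0)g'(f(X_0))$. Its average has variance $\lesssim\delta/T$, which completes the proof. ∎

**Theorem 5.3**

*Let $p\ge1$, $0<\beta<1$, $M,\kappa\ge1$ and $|\alpha|<1$ be fixed, and assume (2). Put $\psi=\phi'(f)-\mu(\phi'(f))$. There are $C,\eta>0$ such that, with probability tending to one as $T\to\infty$, uniformly on $\mathcal M_\Delta(\beta,M)$,*

$$\Big|\widehat{HK}_\alpha(f)-HK_\alpha(f)-\frac1n\sum_{i=0}^{n-1}\psi(X_{i\Delta})\Big|\le T^{-1/2-\eta}+C\Delta^\beta\ln^2T .$$

*In particular, uniformly on this class,*

$$\widehat{HK}_\alpha(f)-HK_\alpha(f)=O_P\big(T^{-1/2}+\Delta^\beta\ln^2T\big).$$

**Proof**

Let $F=fg'(f)$. By Proposition 2.1(b), $|\bar f-f|\le Cr_J^\beta$, and so

$$\int fg(\bar f)-\int fg(f)=\int F(\bar f-f)+O(r_J^{2\beta}).$$

Since $\chi$ is symmetric,

$$\int F(\bar f-f)=-\frac12\iint\big(F(y)-F(z)\big)\big(f(y)-f(z)\big)\chi(y-z)\,dy\,dz=O(r_J^{2\beta}).$$

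Moreover $r_J^{2\beta}\le C\Delta^\beta L^2$.

Add Propositions 5.1 and 5.2, and average the result with the corresponding statement for $\hat H_{21}$. Since $g(f)+fg'(f)=\phi'(f)$, we obtain

$$\widehat{HK}_\alpha(f)-HK_\alpha(f)=\tfrac12(\mu_1+\mu_2)(\psi)+O(\Delta^\beta L^2)+R',$$

where $\mathbb E|R'|\lesssim\sqrt{\delta/T}$, conditionally on any first block for which the event of Proposition 4.2 occurs.

The frames outside $I_1\cup I_2$ cover a time $O(\sqrt T)$. By Proposition 4.1, replacing $\frac12(\mu_1+\mu_2)(\psi)$ with the average over all frames costs $O_P(T^{-3/4})$. Markov's inequality now gives the first assertion, with $\eta=\beta\varepsilon/4$. The second follows from Proposition 4.1. ∎

Only the smoothness of $g$ was used. Theorem 5.3 therefore holds for $\int\phi(f)$ with any $\phi\in C^\infty(0,\infty)$, and in particular for the Tsallis entropies.

## 6 The asymptotic variance and the optimality of $\widehat{HK}_\alpha(f)$

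For the diffusion (1), Proposition 2.1(b) holds with every small $\Delta$, so $f$ and $\psi$ belong to $C^\beta$. Let $\mathcal L=\sum a_{ij}\partial_i\partial_j+b\cdot\nabla$. Since $\mu(\psi)=0$, Schauder theory and the Fredholm alternative give $u\in C^{2+\beta}$ with $\mathcal Lu=-\psi$. Put

$$\sigma^2=2\int(\nabla u\cdot a\nabla u)\,f .$$

Let $f_\tau$ and $\mathbb E^\tau$ refer to the stationary diffusion with the same $a$ and with drift $b+2\tau a\nabla u\in C^\beta$.

**Theorem 6.1**

*For the diffusion (1), assume (2) and $\sqrt T\Delta^\beta\ln^2T\to0$. Then*

$$\sqrt T\big(\widehat{HK}_\alpha(f)-HK_\alpha(f)\big)\longrightarrow N(0,\sigma^2)\quad\text{in distribution.}$$

*If $f$ is not constant, then $\sigma>0$ and this variance is optimal. Namely, for any estimator $\tilde H$, even one that knows $a$ and sees the whole path on $[0,T]$, and for any bounded nondecreasing loss $l\ge0$,*

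$$\lim_{K\to\infty}\liminf_{T\to\infty}\sup_{|\tau|\le K/\sqrt T}\mathbb E^\tau\,l\big(\sqrt T|\tilde H-HK_\alpha(f_\tau)|\big)\ge\mathbb E\,l\big(|N(0,\sigma^2)|\big).$$

**Proof**

Apply Proposition 4.1 to $\psi(X_0)-\Delta^{-1}\int_0^\Delta\psi(X_t)\,dt$, which is centered and has conditional mean $O(\Delta^{\beta/2})$. It shows that the average in Theorem 5.3 equals $T^{-1}\int_0^T\psi(X_t)\,dt+o_P(T^{-1/2})$. By Itô's formula,

$$\int_0^T\psi(X_t)\,dt=u(X_0)-u(X_T)+\mathcal N_T,\qquad\mathcal N_T=\int_0^T\nabla u(X_t)\cdot\sqrt{2a(X_t)}\,dW_t .$$

The quadratic variation satisfies $[\mathcal N]_T/T\to\sigma^2$. The martingale central limit theorem gives the first assertion. If $\sigma=0$, then $u$ is constant and $\psi=0$. Since $\phi''<0$, this forces $f$ to be constant.

By Girsanov's theorem and Pinsker's inequality, the change of drift moves the transition laws at the time $t_1$ of Proposition 2.1 by $O(\tau)$ in total variation. The contraction established there gives $\|f_\tau-f\|_1=O(\tau)$. The densities $f_\tau$ are uniformly Hölder continuous, so $\|f_\tau-f\|_\infty\to0$ and $\|f_\tau-f\|_2^2=o(\tau)$.

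The perturbed generator maps $u$ to $-\psi+2\tau\nabla u\cdot a\nabla u$, and this function has integral zero against $f_\tau$. Hence

$$HK_\alpha(f_\tau)-HK_\alpha(f)=\int\psi f_\tau+o(\tau)=\tau\sigma^2+o(\tau). \tag{12}$$

The log-likelihood ratio of the whole path is

$$\tau\mathcal N_T-\tfrac12\tau^2[\mathcal N]_T+\ln(f_\tau/f)(X_0).$$

The family is thus locally asymptotically normal with information $\sigma^2$. By (12), the local asymptotic minimax theorem [20, Chapter 8] gives the stated bound, with variance $(\sigma^2)^2/\sigma^2=\sigma^2$. ∎

The estimator is asymptotically linear in the score $\mathcal N_T$. By Le Cam's third lemma, it attains this bound for continuous $l$.

**Theorem 6.2**

*Assume (2) and $M\ge M_0(p,\beta)$. There is $c>0$ such that, for large $T$,*

$$\inf_{\tilde H}\ \sup_{\mathcal M_\Delta(\beta,M)}\mathbb P\Big(|\tilde H-HK_\alpha(f)|\ge c\,(T^{-1/2}+\Delta^\beta)\Big)\ge\frac14 .$$

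**Proof**

It suffices to treat the two terms separately. For the first, fix a smooth diffusion with nonconstant $f$ and compare $\tau=0$ with $\tau=c_1/\sqrt T$. For small $c_1$, local asymptotic normality shows that the two laws are eventually at total variation distance below $1/2$. By (12), their entropies differ by at least $cT^{-1/2}$.

For the second term, partition the torus into cubes of side $h$. Let $\bar q(y,z)$ be the heat kernel of the torus at time $\Delta$, with $a=I$, averaged over the cubes containing $y$ and $z$. Put $d=\Delta^{\beta/2}/2$. Let $f_e$ equal $1+d$ on one half of each cube and $1-d$ on the other, the order being decided by independent fair signs $e$.

The chain with kernel $\bar q(y,z)f_e(z)$ has invariant density $f_e$. Its $i$-step kernel is $\bar q^{(i)}(y,z)f_e(z)$, where $\bar q^{(i)}$ is the $i$-step kernel of $\bar q$. Keep $n$ and $\Delta$ fixed and let $h\to0$. For $i\le1/\Delta$, the ratio of $\bar q^{(i)}$ to the heat kernel at time $i\Delta$ tends uniformly to one. Hence, for small $h$, all these chains satisfy (3), and so does the chain with kernel $\bar q$.

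The sequence of cubes visited has the same law under all of them. With probability tending to one as $h\to0$, no cube is visited twice. On that event, after averaging over $e$, the positions inside the cubes are independent and uniform, exactly as under $\bar q$. The mixture is therefore arbitrarily close to the chain $\bar q$ in total variation. On the other hand,

$$HK_\alpha(1)-HK_\alpha(f_e)=\phi(1)-\tfrac12\big(\phi(1+d)+\phi(1-d)\big)\ge c\Delta^\beta .$$

In both cases, Le Cam's testing argument gives the result. ∎

We finally compare frames with independent points. The lower bound in (b) uses the construction of Birgé and Massart [3].

**Proposition 6.3**

*Consider the Langevin diffusions with $a=I$, $b=\nabla\ln f$ and $\|b\|_{C^\beta}\le1$. Put $s=1+\beta$.*

*(a) From $n$ frames with $\Delta=n^{-1/(2\beta+1)}$, the error of $\widehat{HK}_\alpha(f)$ is uniformly $O_P(n^{-\beta/(2\beta+1)}\ln^2n)$.*

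*(b) For large $n$, any estimator based on $n$ independent points, or on $n$ frames with $\Delta\ge\ln^2n$, has error at least $cn^{-4s/(4s+p)}$ with probability at least $1/4$ for some $f$ in this family.*

*The rate in (a) is the faster one when $p>4(1+\beta)^2/\beta$.*

**Proof**

Part (a) is Theorem 5.3 with $\Delta=T^{-1/(2\beta)}$.

For (b), let $\zeta\ne0$ be smooth, of integral zero and supported inside the unit cube. On a grid $(x_i)$ of mesh $h\asymp n^{-2/(4s+p)}$, put

$$f_e=1+c_1h^s\sum_ie_i\,\zeta\big((\cdot-x_i)/h\big),$$

with independent fair signs $e_i$. For small $c_1$, these densities belong to the family, and $HK_\alpha(1)-HK_\alpha(f_e)\ge ch^{2s}$.

For $n$ independent points, the chi-square divergence of the mixture from the uniform law is

$$\mathbb E\Big(1+c_1^2\|\zeta\|_2^2\,h^{2s+p}\sum_ie_ie_i'\Big)^n-1\le\exp\big(Cc_1^4n^2h^{4s+p}\big)-1,$$

where $e'$ is an independent copy of $e$. This is small for small $c_1$, and Le Cam's argument applies. By Proposition 2.1(a), frames with $\Delta\ge\ln^2n$ are within $o(1)$ in total variation of independent points. ∎

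The nearest neighbor plug-in estimator of [6],

$$\widehat{GK}_\alpha^{(n)}(f)=-\frac1n\sum_i\ln_\alpha^K\frac{k\,\Gamma(p/2+1)}{n\pi^{p/2}R_{i,k,n}^p},$$

where $R_{i,k,n}$ is the distance from the $i^{th}$ point to its $k^{th}$ neighbor, cannot be applied directly to such frames. With probability tending to one, every frame has $k$ neighbors in time within distance $kL\sqrt\Delta$. For fixed $k$ it therefore tends to $-\infty$ whenever $n\Delta^{p/2}L^p\to0$. In the setting of (a), this happens for all $p>4\beta+2$.

## 7 Conclusions

For a uniformly elliptic diffusion on the torus with Hölder coefficients, a sufficiently finely sampled path determines the Kaniadakis entropy at the rate $T^{-1/2}$, with the optimal variance, in every fixed dimension. Thinning the path until its frames are nearly independent discards the information that makes this possible.

The result concerns rates. The constants and the powers of $\ln T$ in the proofs grow quickly with $p$ and $1/\beta$, and we do not claim that the estimator is practical in this form. The term $\Delta^\beta$ is proved necessary on $\mathcal M_\Delta(\beta,M)$, and we do not know whether it is necessary for the diffusions (1) alone. Underdamped dynamics and partially observed coordinates are not covered.
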